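\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cr}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Low-Rank Dynamic Mode Decomposition over Whole Trajectories:\\
\large Reaching the Optimal Error with a Proportional Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
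\maketitle

\begin{abstract}
Low-rank dynamic mode decomposition (DMD) looks for a linear model of rank $k$ whose trajectories stay close to given snapshots. H\'eas and Herzet solved this problem in closed form when the error is measured over one time step. This work treats any number of trajectories of any length $T$, with no assumption on the data. We compute in polynomial time a reduced model of order at most $\min\{T-1,c\}\,k$, with $c$ an absolute constant, whose error does not exceed that of the best model of rank $k$. The error carries no approximation factor; a tolerance intervenes only when the data can be fitted almost exactly. For $T=2$ the closed form is recovered. Conversely, we show that for $T=3$ a constant-factor increase of the order is already unavoidable, unless $\mathrm{P}=\mathrm{NP}$.

\medskip\noindent\textbf{Keywords:} reduced models $\cdot$ dynamic mode decomposition $\cdot$ exponential fitting $\cdot$ approximation algorithms
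\end{abstract}

\section{Introduction}

\subsection{Context}

Suppose that a dynamical system in $\Rr^n$ is known only through $N$ trajectories $\{x_t(\theta_i)\}_{t=1}^T$, started from $x_1(\theta_i)=\theta_i$. Low-rank DMD replaces the dynamics by a matrix $A$ of small rank. The target formulated by H\'eas and Herzet~\cite{HH} reads, on these snapshots,
\begin{equation}\label{eq:target}
\inf_{A:\,\rank(A)\le k}\ \sum_{i=1}^N\sum_{t=2}^T\|x_t(\theta_i)-A^{t-1}\theta_i\|_2^2 .
\end{equation}
Predictions are computed with a \emph{reduced model of order $r$}, that is, with matrices $R,L\in\Cr^{n\times r}$ and $S\in\Cr^{r\times r}$ and the formula $\tilde x_t(\theta)=RS^{t-2}L^\tp\theta$. The error of such a model is
\begin{equation}\label{eq:J}
J(R,S,L)=\sum_{i=1}^N\sum_{t=2}^T\|x_t(\theta_i)-RS^{t-2}L^\tp\theta_i\|_2^2 .
\end{equation}
We write $J_k^\star$ for the infimum of $J$ over the models of order $k$. A matrix $A=PQ^\tp$ of rank $k$ yields the model $(P,Q^\tp P,Q)$, so $J_k^\star$ is a lower bound for~\eqref{eq:target}.

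In~\cite{HH}, the term $A^{t-1}\theta_i$ is replaced by $Ax_{t-1}(\theta_i)$. With consecutive snapshots arranged in two matrices $\mathbf X$ and $\mathbf Y$, this gives the one-step problem
\begin{equation}\label{eq:one}
\min_{A:\,\rank(A)\le k}\|\mathbf Y-A\mathbf X\|_F^2 .
\end{equation}
The main theorem of~\cite{HH} states that~\eqref{eq:one} is solved by projecting $\mathbf Y\mathbf X^\dagger$ on the $k$ leading left singular vectors of $\mathbf Y\mathbf X^\dagger\mathbf X$, and it gives the optimal error. Problem~\eqref{eq:one} is exactly the case $T=2$ of~\eqref{eq:target}. For longer trajectories its solution may be arbitrarily far from optimal for~\eqref{eq:target}; see Section~\ref{sec:toy}.

\subsection{Problem Statement and Contributions}

We ask what remains of that theorem when $T>2$:
\begin{enumerate}
\item Can the error $J_k^\star$ be reached in polynomial time by a model of order comparable to $k$?
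\item Can the order be kept equal, or asymptotically equal, to $k$?
\end{enumerate}

\textbf{Reaching the optimal error.} Theorem~\ref{th:main} answers the first question positively. Order $\min\{T-1,c\}k$ suffices, where $c$ does not depend on $n$, $N$, $T$, $k$ or the accuracy. We assume neither stability, nor diagonalizability, nor separation of eigenvalues, nor a noise model.

\medskip
\textbf{Necessity of a larger order.} Theorem~\ref{th:hard} answers the second question negatively, unless $\mathrm P=\mathrm{NP}$. The number of additional states needed to reach $J_k^\star$ efficiently is therefore zero for $T=2$, and proportional to $k$ in general.

\medskip
Section~\ref{sec:not} fixes the notations and Section~\ref{sec:art} reviews earlier work. Section~\ref{sec:main} states the results and the algorithms, and Section~\ref{sec:toy} examines a small example. All proofs are in the appendices.

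\section{Notations}\label{sec:not}

Set $h=T-1$ and $m=Nh$. The symbols $\cdot^\tp$, $\cdot^*$ and $\cdot^\dagger$ denote the transpose, the adjoint and the pseudo-inverse. The orthogonal projector on a subspace $\mathcal V$ is $\PP_{\mathcal V}$. Let $\Theta=(\theta_1\cdots\theta_N)$ and, for $0\le t<h$,
\[
Y_t=\big(x_{t+2}(\theta_1)\cdots x_{t+2}(\theta_N)\big),\qquad Z_t=Y_t\Theta^\dagger\Theta,\qquad e_0=\sum_t\|Y_t-Z_t\|_F^2 .
\]
A \emph{sequence} is a family $X=(X_0,\dots,X_{h-1})$ of complex $n\times N$ matrices. We put $\langle X,X'\rangle=\sum_t\tr(X_t^*X'_t)$ and $\|X\|^2=\langle X,X\rangle$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
J(R,S,L)=e_0+\|Z-(RS^tL^\tp\Theta)_t\|^2 ,
\end{equation}
so no linear model has an error below $e_0$.

A sequence has \emph{order $r$} if it can be written $(CS^tB)_t$ with $S$ of size at most $r\times r$. Let $\cM_r$ be the closure of the set of these sequences. It is stable under scalar multiplication, and $\cM_r+\cM_{r'}\subseteq\cM_{r+r'}$. It is also stable under the reversal $X^{\rm rev}_t=X_{h-1-t}$, because invertible matrices $S$ are dense. An \emph{atom} is a sequence $(\lambda^tuv^\tp)_t$ of order one and unit norm.

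As in~\cite{HH}, the cost of an algorithm is its number of arithmetic operations. An eigenvalue or singular value decomposition (SVD) of size $p$ is charged $\mathcal O(p^3)$.

\section{State-Of-The-Art Approximations}\label{sec:art}

\textbf{One-step problems.} Problem~\eqref{eq:one} is a reduced-rank regression~\cite{Iz} and a special case of the problem solved in~\cite{FT}. It has been studied in Hilbert spaces~\cite{HH2}, in the operator norm~\cite{KW}, and under other constraints and norms~\cite{LL,WLL}. In all these works the residual is affine in $A$, which excludes~\eqref{eq:target} for $T>2$.

\medskip
\textbf{Approximation by local optimization.} Optimized DMD~\cite{CTR,AK} fits a whole trajectory by nonlinear least squares. The closely related $\mathcal H_2$ model reduction and rational least-squares problems are treated by fixed-point iterations~\cite{GAB,DGB}. These methods do not compare their output with the global optimum on arbitrary data.

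\medskip
\textbf{Algebraic methods.} Global solutions can be obtained by computing all stationary points through multiparameter eigenvalue problems; see~\cite{VLD,LKD} for recent work. This does not give a cost polynomial in $k$.

\medskip
\textbf{Hankel and Toeplitz approximation.} The theory of Adamjan, Arov and Krein~\cite{AAK,Gl} is exact, but for the Hankel norm, stable systems and an infinite horizon. The guarantee closest in form to ours is that of Kapralov et al.~\cite{KLMMS}. They approximate a positive semidefinite Toeplitz matrix by a Toeplitz matrix of rank $\tilde{\mathcal O}(k\log(1/\delta)/\varepsilon)$. The error is $1+\varepsilon$ times the best rank-$k$ error, plus $\delta$ times the norm of the data.

\medskip
In summary, we know of no published polynomial-time method that reaches $J_k^\star$ with an order bounded in terms of $k$ alone, even for one scalar trajectory.

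\section{The Proposed Approach}\label{sec:main}

\subsection{Reaching the Optimal Error}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Given any real snapshots, $k\ge1$ and $\eta>0$, Algorithm~\ref{alg:main} returns a real reduced model of order
\[
r\le\min\{T-1,c\}\,k\qquad\text{such that}\qquad J(R,S,L)\le\max\{J_k^\star,\ e_0+\eta\}.
\]
Its cost is $\mathcal O(m^2n)$ plus a polynomial in $m$ and $\log(2+\|Y\|^2/\eta)$. If $T-1\le c$, then $J(R,S,L)\le J_k^\star$ whatever the value of $\eta$.
\end{theorem}

Thus, as soon as $\eta\le J_k^\star-e_0$, the computed error lies between $J_r^\star$ and $J_k^\star$. It is then also a lower bound for~\eqref{eq:target}. For $T=2$ the order is at most $k$, and $RL^\tp$ is the closed-form solution of~\cite{HH}.

If $n\ge N+r$, the output can be turned into a real matrix $A$ of rank at most $r$ with an arbitrarily small change in the error. Indeed, perturb $R$ so that it has full column rank and its range meets that of $\Theta$ only at $0$. Some $Q$ then satisfies $Q^\tp\Theta=L^\tp\Theta$ and $Q^\tp R=S$, and $A=RQ^\tp$ gives $A^{t+1}\Theta=RS^tL^\tp\Theta$. The norm of this matrix may be large.

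The next theorem, proved in Appendix~\ref{app:hard}, shows that the factor in the order cannot be brought close to one.

\begin{theorem}\label{th:hard}
There is an absolute constant $c'>0$ such that the following task is NP-hard: given $k$ and rational snapshots with $T=3$, find a reduced model of order at most $(1+c')k$ and error at most $(1+c')J_k^\star$. The same holds with~\eqref{eq:target} in place of $J_k^\star$.
\end{theorem}

\subsection{Algorithm Reducing the Order}

The first ingredient is a compression procedure which loses a constant factor in both order and error. It is summarized in Algorithm~\ref{alg:prune} and analyzed in Appendix~\ref{app:prune}.

\begin{proposition}\label{pr:prune}
Let $h\ge3$. Given a sequence $F$ and $\delta>0$, Algorithm~\ref{alg:prune} computes a sequence $\hat M$ of order $128k$ with
\[
\|F-\hat M\|\le187\dist(F,\cM_k)+\delta .
\]
Its cost is polynomial in $n$, $m$ and $\log(2+\|F\|/\delta)$.
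\end{proposition}

\begin{algorithm}[h]
\caption{Compression to order $128k$}\label{alg:prune}
\begin{algorithmic}[0]
\State \textbf{inputs}: $F$, $k$, $\delta$.
\State 1) Solve the semidefinite program~\eqref{eq:sdp} and deduce the pairs $(S_1,B_1)$, $(S_2,B_2)$ of~\eqref{eq:kernels}.
\State 2) Form the rational function $\hat G$ of~\eqref{eq:Ghat}. Obtain $\hat G^{\rm rev}$ from $F^{\rm rev}$ in the same way.
\State 3) Let $M'$ be the sequence whose Fourier transform is~\eqref{eq:Mprime}.
\State 4) Among all singular values of the $h$ Fourier coefficients of $F-M'$, keep the $120k$ largest. Call the resulting sequence $M''$.
\State \textbf{output}: $\hat M=M'+M''$.
\end{algorithmic}
\end{algorithm}

Step 1) uses an invariant subspace for an indefinite inner product. This idea comes from the proofs of the Adamjan--Arov--Krein theorem by Ball and Helton~\cite{BH} and by Treil and Volberg~\cite{TV}. The other steps deal with the finite horizon, on which growing and decaying modes cannot be separated orthogonally.

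\subsection{Algorithm Computing the Reduced Model}

The second ingredient says that a sequence which correlates with a model of small order also correlates with a single atom. Let $g(X)$ be the supremum of $|\langle X,\alpha\rangle|$ over all atoms $\alpha$. The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{le:atom}
For every sequence $X$:
\begin{enumerate}
\item[(i)] $|\langle X,M\rangle|\le8\sqrt r\,g(X)\|M\|$ for all $M\in\cM_r$;
\item[(ii)] $g(X)^2\ge\|X\|^2/m$, and an atom $\alpha$ with $|\langle X,\alpha\rangle|\ge g(X)/2$ can be found in polynomial time.
\end{enumerate}
\end{lemma}

Expanding $M$ on its own eigenmodes would not prove (i), since these may be nearly parallel. The inequality is a matrix-valued, finite-horizon form of Bernstein-type inequalities for rational functions~\cite{Pek}. Its proof follows the link between nuclear Hankel operators and atomic decompositions~\cite{Pel}, which was used for system identification in~\cite{SBTR}.

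\begin{algorithm}[h]
\caption{Reduced model of Theorem~\ref{th:main}}\label{alg:main}
\begin{algorithmic}[0]
\State \textbf{inputs}: snapshots, $k$, $\eta$. Set $c=10^{11}$, $s=2\cdot10^{10}k$, $\ell=\min\{k,N\}$, $\delta=\frac18\sqrt{\eta/m}$.
\State 1) Compute $Z$. If $h\ell\le ck$, let $V$ hold the $\ell$ leading right singular vectors of the matrix obtained by stacking the $Z_t$ vertically, set $M_t=Z_tVV^\tp$, and go to 4).
\State 2) Set $M=0$ and repeat $1+\lceil\log_2(1+\|Z\|/\delta)\rceil$ times:
\State \quad a) Set $M^0=M$. For $0\le i<2s$, find an atom $\alpha^i$ for $Z-M^i$ by Lemma~\ref{le:atom}(ii), and let $M^{i+1}$ be the point of $M+\mathrm{span}(\alpha^0,\dots,\alpha^i)$ closest to $Z$. Record $M^{2s}$.
\State \quad b) Choose $i\in[s,2s)$ minimizing $\|Z-M^i\|^2-\|Z-M^{i+1}\|^2$. Replace $M$ by the output of Algorithm~\ref{alg:prune} on $(M^i,k,\delta)$.
\State 3) Take the recorded sequence closest to $Z$. Find one more atom for its residual and add the best multiple of it. Let $M$ be the real part of the result.
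\State 4) Write $M_t=CS^tB$ with real matrices.
\State \textbf{outputs}: $R=C$, $S$, $L=(B\Theta^\dagger)^\tp$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} alternates the two ingredients. In each round, either the greedy stage reaches the optimal error, or it comes so close to an optimal sequence that the distance is still halved, up to $\delta$, after compression.

The greedy stage is analyzed as in~\cite{BCDD}. Alternating enlargement with exact or approximate pruning is a known scheme~\cite{LB,HIS}, and reaching the optimal loss with a relaxed sparsity appears in~\cite{JTK}. Those works assume restricted isometry or restricted strong convexity, which fail for exponentials with close exponents. Proposition~\ref{pr:prune} and Lemma~\ref{le:atom} take the place of these assumptions.

\section{Evaluation on a Toy Model}\label{sec:toy}

We report no numerical experiments, but one exact computation shows the difference between~\eqref{eq:target} and~\eqref{eq:one}. Take $n=2$, $N=k=1$, $T=3$ and
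\[
x_1=(0,\beta)^\tp,\qquad x_2=(1,0)^\tp,\qquad x_3=(1,1)^\tp .
\]
The leading left singular vector $u$ of $\mathbf Y=(x_2\ x_3)$ has positive entries and does not depend on $\beta$. The solution $A=uu^\tp\mathbf Y\mathbf X^{-1}$ of~\eqref{eq:one} satisfies
\[
A^2x_1=u_1^2\,(u_2/\beta+u_1+u_2)\,u .
\]
Its trajectory error tends to infinity as $\beta\to0$, whereas $A=0$ has error $3$. No approximation factor for~\eqref{eq:target} can therefore be attached to the one-step solution.

\section{Conclusion}

The optimal error of low-rank DMD remains reachable in polynomial time when it is measured over whole trajectories. The price is a constant factor in the order, and some such factor is necessary for $T=3$ unless $\mathrm P=\mathrm{NP}$. Our value of $c$ is very large and has not been optimized, so Theorem~\ref{th:main} is a complexity result and not yet a practical method. The best constant and the behaviour of the algorithms in finite precision are left open.

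\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $M^\star$ be a point of $\cM_k$ closest to $Z$, and let $o=\|Z-M^\star\|^2$. By~\eqref{eq:pyth}, $J_k^\star\ge e_0+o$. Since $Z_t=Z_t\Theta^\dagger\Theta$, the output satisfies
\[
J=e_0+\sum_t\|(Z_t-M_t)\Theta^\dagger\Theta\|_F^2\le e_0+\|Z-M\|^2 .
\]
It suffices to bound the order of $M$ and to show that $\|Z-M\|^2\le\max\{o,\eta\}$.

\medskip
\textbf{The case $h\ell\le ck$.} This includes the case $T-1\le c$. Stacking an element of $\cM_k$ gives a matrix of rank at most $\ell$, so $\|Z-M\|^2\le o$ by the Eckart--Young theorem. We have $M_t=CS^tB$ with $C=(Z_0V\cdots Z_{h-1}V)$, $B=(V\ 0\cdots0)^\tp$ and $S$ the block down-shift. The order is $h\ell\le\min\{h,c\}k$.

\medskip
From now on $h\ell>ck$, so that $h>c$ and $m>ck$.

\medskip
\textbf{One round.} Suppose that every recorded sequence has squared error larger than $o$. Consider a round starting from $M$, which has order $128k$, and put
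\[
D=M^\star-M\in\cM_{129k},\qquad X^i=Z-M^i,\qquad D^i=M^\star-M^i,\qquad \xi_i=\|X^i\|^2-o .
\]
The $\xi_i$ are positive and non-increasing. The choice of $\alpha^i$ gives $\xi_i-\xi_{i+1}\ge g(X^i)^2/4$. Moreover $o=\|X^i-D^i\|^2$, and $X^i$ is orthogonal to $M^i-M=D-D^i$. Lemma~\ref{le:atom}(i) then gives
\begin{equation}\label{eq:key}
\xi_i+\|D^i\|^2=2\re\langle X^i,D\rangle\le\sqrt{\Lambda\,(\xi_i-\xi_{i+1})},\qquad \Lambda=32^2\cdot129k\,\|D\|^2 .
\end{equation}
In particular $\Lambda>0$ and $1/\xi_{i+1}-1/\xi_i\ge(\xi_i-\xi_{i+1})/\xi_i^2\ge1/\Lambda$, whence $\xi_i\le\Lambda/i$.

The index chosen in step 2b) satisfies $\xi_i-\xi_{i+1}\le\xi_s/s\le\Lambda/s^2$. By~\eqref{eq:key} it also satisfies $\|D^i\|^2\le\Lambda/s$. Since $\dist(M^i,\cM_k)\le\|D^i\|$, Proposition~\ref{pr:prune} shows that the next iterate $M^+$ obeys
\[
\|M^\star-M^+\|\le188\|D^i\|+\delta\le188\cdot32\sqrt{129k/s}\;\|D\|+\delta\le\tfrac12\|D\|+\delta .
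\]

\textbf{All rounds.} Initially $\|D\|=\|M^\star\|\le\|Z\|$, because $\cM_k$ is stable under scaling. The last round therefore starts with $\|D\|\le3\delta$. In that round $\xi_{2s}\le\Lambda/(2s)\le\|D\|^2\le\eta/(4m)$.

So, whether or not our supposition holds, some recorded sequence has squared error at most $o+\eta/(4m)$. By Lemma~\ref{le:atom}(ii), the additional atom of step 3) brings this down to at most
\[
\Big(1-\frac1{4m}\Big)\Big(o+\frac\eta{4m}\Big)\le\max\{o,\eta\}.
\]
Since $Z$ is real, taking the real part does not increase the error. Splitting the state into real and imaginary parts gives a real realization of order at most $2(128k+2s+1)\le ck$.

\medskip
\textbf{Complexity.} The columns of all the $Z_t$ span a subspace of dimension at most $m$. Projecting a sequence on it increases neither its order nor its distance to $Z$. We run steps 1) to 3) in an orthonormal basis of this subspace, where their cost is polynomial in $m$ and $\log(2+\|Y\|^2/\eta)$. Since $r\le m$ in both cases, computing the basis, $\Theta^\dagger$, $R$ and $L$ costs $\mathcal O(m^2(m+n))$. \hfill$\square$

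\section{Proof of Lemma~\ref{le:atom}}\label{app:lemma}

(i) Fix $a\in\{1,\dots,h\}$. Let $\Gamma$ be the matrix with blocks $((i+1)(j+1))^{-1/4}M_{i+j}$, for $0\le i<a$ and $0\le j\le h-a$. Its rank is at most $r$. Since $\sum_{i+j=t}((i+1)(j+1))^{-1/2}\le\pi$, its nuclear norm satisfies $\|\Gamma\|_*\le\sqrt{\pi r}\,\|M\|$. The SVD of $\Gamma$ provides vectors such that
\[
M_{i+j}=\sum_lu_{l,i}v_{l,j}^\tp,\qquad\sum_{l,i}\frac{\|u_{l,i}\|_2^2}{\sqrt{i+1}}=\sum_{l,j}\frac{\|v_{l,j}\|_2^2}{\sqrt{j+1}}=\|\Gamma\|_* .
\]
Put $u_l(z)=\sum_iu_{l,i}z^i$ and $v_l(z)=\sum_jv_{l,j}z^j$. Let $n_a(t)$ be the number of blocks of $\Gamma$ with $i+j=t$. For $0<\rho<1$, and $\mu$ the uniform probability on the unit circle,
\[
\rho^t\,n_a(t)M_t=\sum_l\int u_l(\sqrt\rho z)\,v_l(\sqrt\rho z)^\tp(\sqrt\rho\,\bar z)^t\,d\mu(z).
\]
As a sequence in $t$, the integrand is a multiple of an atom, of norm at most $(1-\rho)^{-1/2}\|u_l(\sqrt\rho z)\|_2\|v_l(\sqrt\rho z)\|_2$. By Parseval's identity,
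\[
\big|\langle X,(\rho^tn_a(t)M_t)_t\rangle\big|\le\frac{g(X)}{2\sqrt{1-\rho}}\Big(\sum_{l,i}\rho^i\|u_{l,i}\|_2^2+\sum_{l,j}\rho^j\|v_{l,j}\|_2^2\Big).
\]
We integrate over $\rho$ and use $\int_0^1\rho^i(1-\rho)^{-1/2}d\rho\le2/\sqrt{i+1}$, which gives
\[
\Big|\Big\langle X,\Big(\frac{n_a(t)}{t+1}M_t\Big)_t\Big\rangle\Big|\le2\sqrt{\pi r}\,g(X)\|M\| .
\]
Each of the $t+1$ pairs with $i+j=t$ occurs for exactly $h-t$ values of $a$. Summing over $a$ and dividing by $h+1$, we get the same bound for the sequence $(\frac{h-t}{h+1}M_t)_t$. Reversal preserves $g$ and $\cM_r$, so the bound also holds for $(\frac{t+1}{h+1}M_t)_t$. These two sequences add up to $M$, and $4\sqrt\pi<8$.

\medskip
(ii) For $\varphi\in\Cr^h$, let $p(\varphi)$ be the operator norm of $\sum_t\bar\varphi_tX_t$. Then $g(X)=\sup_\lambda p(\varphi_\lambda)$, where $\varphi_\lambda$ is the normalization of $(\lambda^t)_t$. The $h$-th roots of unity give an orthonormal basis of such vectors. Hence $\|X\|^2\le hN\,g(X)^2$, and $p(\varphi)\le\sqrt h\,g(X)\|\varphi\|_2$ for all $\varphi$.

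On the unit disc, $\lambda\mapsto\varphi_\lambda$ is $h^{3/2}$-Lipschitz. The exterior of the disc is handled by reversal. So it suffices to try the points of a $1/(2h^2)$-net of the disc avoiding $0$, and their inverses, with one SVD for each. \hfill$\square$

\section{Proof of Proposition~\ref{pr:prune}}\label{app:prune}

Let $e=\dist(F,\cM_k)+\delta/200$. For the analysis only, fix $M_t=CS^tB$ of order $k$ such that $E=F-M$ satisfies $\|E\|\le e$. By density we take $S$ invertible and without eigenvalues of modulus one. Put $G(z)=C(I-zS)^{-1}B$.

Let $a=\lceil h/2\rceil$ and $b=\lfloor a/2\rfloor$, so that $h\le2a\le6b$. A vector or matrix polynomial in $x$ of degree less than $a$ is identified with the vertical stack of its coefficients. For a sequence $X$ we write
\[
\cH_X=(X_{i+j})_{0\le i,j<a},\qquad X[v,u]=v^\tp\cH_Xu .
\]
If $u$ and $v$ have degree less than $a-1$, then $X[xv,u]=X[v,xu]$.

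\medskip
\textbf{Step 1: two shift-invariant subspaces on which $\cH_F$ is small.} Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\min\ \frac1a\tr\cT\quad\text{s.t.}\quad\cT\text{ block Toeplitz},\quad\cT\succeq2\cH_F^*(I-W)\cH_F,\quad0\preceq W\preceq I,\quad\tr W\le k .
\end{equation}
If $W$ is the projector on the range of $\cH_M$, then $\cH_F^*(I-W)\cH_F\preceq\cH_E^*\cH_E$. Extend $E$ by zero. The last matrix is dominated by that of the form $u\mapsto\sum_{i\in\mathbb Z}\|\sum_jE_{i+j}u_j\|_2^2$, which is block Toeplitz with trace $a\|E\|^2$. This argument applies to any sequence of order $k$, so the value of~\eqref{eq:sdp} is at most $2\dist(F,\cM_k)^2$.

We can thus compute in polynomial time a feasible point with $\tr\cT<2ae^2$. Adding a small multiple of $I$ to $\cT$, we may assume that $\cT-\cH_F^*\cH_F$ is invertible. This matrix dominates $\cH_F^*(I-2W)\cH_F$, so it has at most $2k$ negative eigenvalues. Consequently the Hermitian form
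\[
q(u,v)=u^*\cT u+2\re(v^*\cH_Fu)+\|v\|_2^2=u^*(\cT-\cH_F^*\cH_F)u+\|v+\cH_Fu\|_2^2
\]
is non-degenerate and has at most $2k$ negative squares.

The map $(u,v)\mapsto(xu,v/x)$, defined when $u_{a-1}=0$ and $v_0=0$, is injective and preserves $q$. Witt's theorem~\cite{Sch} states that an injective isometry defined on a subspace of a non-degenerate Hermitian space extends to an isometry of the whole space. Let $U$ be such an extension; it is obtained by linear algebra.

Next, $U$ has an invariant subspace $\mathcal L$ on which $q\ge0$ and whose codimension is the number of negative squares of $q$. This finite-dimensional case of Pontryagin's theorem follows by a constructive induction. Take an eigenvector $f$ of $U$; its $q$-orthogonal $f^\perp$ is invariant. If $q(f)\ne0$, apply the induction to $f^\perp$, and adjoin $f$ when $q(f)>0$. If $q(f)=0$, apply it to $f^\perp/\Cr f$ and take the preimage.

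Let $\cN_1=\{u:(u,0)\in\mathcal L\}$ and $\cN_2=\{v:(0,\bar v)\in\mathcal L\}$. Both have codimension at most $2k$. Since $U\mathcal L=\mathcal L$, each $\cN_i$ contains $xu$ whenever it contains $u$ and $\deg u<a-1$. Let $\cC_i$ be the quotient map by $\cN_i$. The rule $\cC_iu\mapsto\cC_i(xu)$, for $\deg u<a-1$, is then well defined. Extend it to a linear map $S_i$ of the quotient, and let $B_i$ be the restriction of $\cC_i$ to constants. We obtain matrices $S_i$ of size at most $2k$ with
\begin{equation}\label{eq:kernels}
\cN_i=\ker\cC_i,\qquad\cC_iu=\sum_jS_i^jB_iu_j .
\end{equation}
Put $K=\PP_{\cN_2}^\tp\cH_F\PP_{\cN_1}$. Non-negativity of $q$ on $\mathcal L$ gives $|F[v,u]|^2\le\|v\|_2^2\,u^*\cT u$ for $u\in\cN_1$ and $v\in\cN_2$. For such $u$ and $v$ we therefore have
\begin{equation}\label{eq:K}
F[v,u]=v^\tp Ku,\qquad\|Ku\|_2^2\le u^*\cT u,\qquad\|K\|_F^2\le\tr\cT\le2ae^2 .
\end{equation}

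We do the same for $F^{\rm rev}$. We then choose $\gamma$ of modulus one, and call \emph{nodes} the $h$ solutions of $z^h=\gamma$. By avoiding finitely many values of $\gamma$, we ensure that the matrices $I-zS_i$ and $I-z^{-1}S_i^{\rm rev}$ are invertible at every node.

\medskip
\textbf{Step 2: reference polynomials.} Let $\cN$ be any subspace of vector polynomials of codimension at most $\kappa$. We claim that there are orthogonal projectors $\Pi_z$ and square matrix polynomials $w_z^0$ of degree less than $b-1$, indexed by the nodes, such that the columns of $y_z^0=\Pi_z-(1-zx)w_z^0$ lie in $\cN$ and
\begin{equation}\label{eq:ref}
\sum_z\rank(I-\Pi_z)\le12\kappa,\qquad\|(y_z^0)_z\|_{\rm op}\le\frac{12}{\sqrt h},\qquad\|(w_z^0)_z\|_{\rm op}\le2\sqrt h .
\end{equation}
Here $(\cdot)_z$ denotes the block row formed over all nodes.

To see this, work among polynomials of degree less than $b$, and let $P$ project on those lying in $\cN$. The matrices $d_z=b^{-1/2}\sum_{j<b}(zx)^jI$ are isometries, and $\sum_zd_zd_z^*=(h/b)I$. Let $\Pi_z$ be the spectral projector of $d_z^*Pd_z$ for the eigenvalues $\ge1/2$. Since $\sum_z\tr(d_z^*(I-P)d_z)\le6\kappa$, the first bound holds.

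Set $y_z^0=b^{-1/2}Pd_z(d_z^*Pd_z)^\dagger\Pi_z$. Then $\|(y_z^0)_z\|_{\rm op}\le2\sqrt h/b$, which gives the second bound. The value of $y_z^0$ at $x=1/z$ is $\sqrt b\,d_z^*y_z^0=\Pi_z$. Hence $\Pi_z-y_z^0=(1-zx)w_z^0$ with $w_z^0=\sum_{j=1}^{b-1}z^{-j}\sigma^jy_z^0$, where $\sigma$ is the backward shift of coefficients. For each $j$ the block row $(z^{-j}\sigma^jy_z^0)_z$ has norm at most $2\sqrt h/b$, and the third bound follows.

We apply the claim to $\cN_1\cap\{u:\sum_jS^jBu_j=0\}$, with $\kappa=3k$, and keep the notation $\Pi_z,w_z^0,y_z^0$. We also apply it to $\cN_2$, with $\kappa=2k$, and write $\tilde\Pi_z,\tilde w_z^0,\tilde y_z^0$. These objects serve only in the analysis.

\medskip
\textbf{Step 3: rational substitutes.} Below, $L$ ranges over the $\nu=a-b\ge a/2$ integers in $[b,a)$. Let $\cC_{1,L}$ be the restriction of $\cC_1$ to degrees less than $L$. Let $\cN^L$ be its kernel and $P_L$ the projector on $\cN^L$; we also put $\cN^a=\cN_1$ and $P_a=\PP_{\cN_1}$. Define
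\[
w_z=\frac1\nu\sum_L\cC_{1,L}^\dagger(I-zS_1)^{-1}B_1,\qquad y_z=I-(1-zx)w_z,\qquad\bar P=\frac1\nu\sum_LP_L .
\]
The relation $\cC_1y_z^0=0$ reads $(I-zS_1)^{-1}B_1\Pi_z=\cC_1w_z^0$. Therefore
\begin{equation}\label{eq:subst}
w_z\Pi_z=w_z^0-\bar Pw_z^0,\qquad y_z\Pi_z=y_z^0+(1-zx)\bar Pw_z^0 .
\end{equation}
Define $\tilde w_z$ and $\tilde P$ in the same way from $(S_2,B_2)$, so that $\tilde w_z\tilde\Pi_z=\tilde w_z^0-\tilde P\tilde w_z^0$. Both $\bar P$ and $\tilde P$ are contractions, with ranges in $\cN_1$ and $\cN_2$ respectively.

We claim that there is a matrix $\mathsf B$, independent of $z$ and with columns in $\cN_1$, such that
\begin{equation}\label{eq:fact}
y_z\Pi_z=\mathsf Bc_z,\qquad\|c_z\|_{\rm op}^2\le33,\qquad\|K\mathsf B\|_F^2\le8e^2 .
\end{equation}
Let $\cA_L=\cN^{L+1}\ominus\cN^L$ and $\cB_L=\cN^{L+1}\ominus x\cN^L$. Put $f=\Pi_z+zxw_z^0=y_z^0+w_z^0$. The projection of $f$ on $\cN^{L+1}$ is $y_z^0+P_{L+1}w_z^0$, and its projection on $x\cN^L$ is $zxP_Lw_z^0$. Subtracting,
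\begin{equation}\label{eq:CD}
y_z^0+(1-zx)P_Lw_z^0=\PP_{\cB_L}f-\PP_{\cA_L}w_z^0 .
\end{equation}
Let $u$ be a unit vector. We have $\|fu\|_2^2=\|\Pi_zu\|_2^2+\|w_z^0u\|_2^2$ and $(I-P_{L+1})f=(I-P_{L+1})w_z^0$. It follows that
\[
\|\PP_{\cB_L}fu\|_2^2=\|P_{L+1}fu\|_2^2-\|P_Lw_z^0u\|_2^2=\|\Pi_zu\|_2^2+\|\PP_{\cA_L}w_z^0u\|_2^2 .
\]
Let $\mathsf B$ be the block row of the matrices $\nu^{-1/2}\PP_{\cB_L}$ and $-\nu^{-1/2}\PP_{\cA_L}$. Let $c_z$ be the matching block column of the matrices $\nu^{-1/2}\PP_{\cB_L}f$ and $\nu^{-1/2}\PP_{\cA_L}w_z^0$. Averaging~\eqref{eq:CD} gives $y_z\Pi_z=\mathsf Bc_z$. The spaces $\cA_L$ are mutually orthogonal, so $\|c_zu\|_2^2\le1+2\cdot4h/\nu\le33$.

The shifted spaces $x^{a-1-L}\cB_L$ are mutually orthogonal too, being successive differences in the increasing chain $x^{a-1-L}\cN^{L+1}$. Since $\cT$ is block Toeplitz, shifting $\cB_L$ does not change $\tr(\cT\PP_{\cB_L})$. By~\eqref{eq:K}, $\|K\mathsf B\|_F^2\le\tr(\mathsf B^*\cT\mathsf B)\le2\tr\cT/\nu\le8e^2$. This proves~\eqref{eq:fact}.

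\medskip
\textbf{Step 4: estimation of $G$.} Our estimator is
\begin{equation}\label{eq:Ghat}
\hat G(z)=F[I,w_z]+F[\tilde w_z,y_z].
\end{equation}
Fix a node. For $w,\tilde w$ of degree less than $a-1$, put $y=\Pi_z-(1-zx)w$ and $\tilde y=\tilde\Pi_z-(1-zx)\tilde w$, and define
\[
X\{\tilde w,w\}=X[\tilde\Pi_z,w]+X[\tilde w,y]=X[\tilde w,\Pi_z]+X[\tilde y,w].
\]
The two expressions agree by the Hankel structure.

By construction, $\tilde\Pi_z^\tp\hat G(z)\Pi_z=F\{\tilde w_z\tilde\Pi_z,w_z\Pi_z\}$. The columns of $y_z^0$ are annihilated by $u\mapsto\sum_jS^jBu_j$, so $M[\tilde w_z^0,y_z^0]=0$ and $M[I,w_z^0]=G(z)\Pi_z$. Hence $\tilde\Pi_z^\tp G(z)\Pi_z=M\{\tilde w_z^0,w_z^0\}$. We now write $M=F-E$, and use~\eqref{eq:subst} to change first $w$ and then $\tilde w$:
\[
\tilde\Pi_z^\tp\big(G(z)-\hat G(z)\big)\Pi_z=-E[\tilde\Pi_z,w_z^0]-E[\tilde w_z^0,y_z^0]+(\tilde y_z^0)^\tp K\bar Pw_z^0+(\tilde P\tilde w_z^0)^\tp K\mathsf Bc_z .
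\]
We measure each term in the norm $(\sum_z\|\cdot\|_F^2)^{1/2}$. For the factors $w_z^0$, $y_z^0$, $\tilde y_z^0$ and $\tilde w_z^0$, in this order, we use the block-row bounds~\eqref{eq:ref}. The other factor depending on $z$ is bounded in operator norm. With $\|\cH_E\|_F\le\sqrt h\,e$, \eqref{eq:K} and~\eqref{eq:fact}, the four terms are at most
\[
2\sqrt h\,e,\qquad24\sqrt h\,e,\qquad24\sqrt{2h}\,e,\qquad2\sqrt{264h}\,e .
\]
Their sum is less than $93\sqrt h\,e$. Removing the two projectors changes the matrix at node $z$ by a term of rank at most $\rank(I-\Pi_z)+\rank(I-\tilde\Pi_z)$. Thus, on the nodes, $G-\hat G$ is a family of norm at most $93\sqrt h\,e$ plus a family of total rank at most $60k$.

The same holds for $G^{\rm rev}-\hat G^{\rm rev}$ at the points $1/z$, where $G^{\rm rev}(z)=CS^{h-1}(I-zS^{-1})^{-1}B$.

\medskip
\textbf{Step 5: back to sequences.} The Fourier transform $X\mapsto(h^{-1/2}\sum_tX_tz^t)_z$ is unitary. It sends $M$ to
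\[
h^{-1/2}C(I-\gamma S^h)(I-zS)^{-1}B=h^{-1/2}\big(G(z)+\gamma z^{-1}G^{\rm rev}(1/z)\big).
\]
Let $M'$ be the sequence with transform
\begin{equation}\label{eq:Mprime}
h^{-1/2}\big(\hat G(z)+\gamma z^{-1}\hat G^{\rm rev}(1/z)\big).
\end{equation}
By Step 4, the transform of $F-M'=E+(M-M')$ is within $187e$ of a family of total rank at most $120k$. Step 4) of Algorithm~\ref{alg:prune} selects the closest such family, so $\|F-M'-M''\|\le187e$. A rank-one matrix at a single node $z$ is the transform of a sequence $(z^{-t}uv^\tp)_t$. Hence $M''$ has order $120k$.

It remains to realize $M'$. For suitable constant matrices, \eqref{eq:Ghat} reads $\hat G(z)=C_1\chi_1+B_2^\tp\chi_2$ with
\[
(I-zS_1)\chi_1=B_1,\qquad(D_1-zD_2)\chi_1+(I-zS_2^\tp)\chi_2=D_0 .
\]
So $\hat G(z)$ has the form $C'(A_0-zA_1)^{-1}B'$, with a square pencil of size at most $4k$ that is invertible at the nodes. The same is true of $z^{-1}\hat G^{\rm rev}(1/z)$. Therefore~\eqref{eq:Mprime} has this form with size at most $8k$.

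We make $A_0$ invertible by a perturbation that moves $M'$ by at most $\delta/20$, and put $S'=A_0^{-1}A_1$. The matrix $I-\gamma S'^h=\prod_z(I-zS')$ is invertible, and the perturbed sequence is
\[
M'_t=\sqrt h\,C'(I-\gamma S'^h)^{-1}S'^tA_0^{-1}B' ,
\]
of order $8k$. The total order is $128k$, and the error is at most $187e+\delta/20\le187\dist(F,\cM_k)+\delta$. \hfill$\square$

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

We use two published results.
\begin{itemize}
\item For some $\varepsilon_0>0$, it is NP-hard to approximate the maximum cut $\mathrm{mc}$ of a cubic graph on $\nu$ vertices within an additive error $\varepsilon_0\nu$~\cite{AlK}.
\item By Selberg's theorem, the Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ for the generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ are expanders~\cite{Lu}. Equivalently, in any unitary representation, the distance from a vector to its group average is at most an absolute constant times its largest displacement by these generators.
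\end{itemize}
We apply the second result to the action by conjugation, as in the construction of quantum expanders~\cite{Ha}. Replacing the graph by two disjoint copies, we may assume that some maximum cut is a bisection. The reduction involves rational constants $\omega\ge1$ and $\alpha,\beta\in(0,1)$, fixed at the end. We write $[\cdot,\cdot]$ for the commutator.

\medskip
\textbf{Step 1: encoding the graph in eleven matrices.} Take a prime $p\in[2\nu,4\nu]$, and put $d=p+1$, $N_0=\nu d$ and $N=11N_0$. We define eight orthogonal matrices on $\Rr^\nu\otimes\Rr^d$.
\begin{itemize}
\item $W_1$ and $W_2$ are $I$ tensored with the permutations of the projective line over $\mathbb F_p$ induced by the two generators.
\item $W_3=\diag(H_1,\dots,H_\nu)$, where the $H_v$ are diagonal sign matrices with $\|H_u-H_v\|_F^2\ge d$ for $u\ne v$. Rows of a Sylvester--Hadamard matrix of size in $(d/2,d]$, padded with ones, provide the signs.
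\item $W_4,\dots,W_8$ are the involutions of five matchings that partition the edges, tensored with $I$.
\end{itemize}
For $1\le i<j\le11$, let $U_{ij}=0$ except for
\[
U_{9,11}=U_{i,10}=\omega I\ \ (i\le9),\qquad U_{i,11}=\omega W_i\ \ (i\le3),\qquad U_{i,9}=W_i\ \ (4\le i\le8).
\]
For Hermitian contractions $\Omega_1,\dots,\Omega_{11}$ of size $N_0$, put
\[
\Psi=\sum_{i<j}\|\Omega_iU_{ij}+U_{ij}\Omega_j\|_F^2,\qquad\psi=20N_0-8d\,\mathrm{mc},\qquad\tau=\omega^{-1}+d^{-1/2}.
\]
If $\Sigma=\diag(\rho)\otimes I$ with $\rho\in[-1,1]^\nu$, then
\begin{equation}\label{eq:cut}
\sum_{i=4}^8\|\Sigma W_i+W_i\Sigma\|_F^2=20\|\Sigma\|_F^2-2d\sum_{uv\text{ edge}}(\rho_u-\rho_v)^2\ge20\|\Sigma\|_F^2-8d\,\mathrm{mc},
\end{equation}
the inequality holding by convexity. Take for $\rho$ the signs of an optimal bisection, with $\Omega_1=\dots=\Omega_9=\Sigma$ and $\Omega_{10}=\Omega_{11}=-\Sigma$. This gives $\Psi=\psi$. Conversely, we always have
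\begin{equation}\label{eq:sound}
\Psi\ge\psi-20(N_0-\|\Omega_9\|_F^2)-\mathcal O(\tau N).
\end{equation}

To prove~\eqref{eq:sound}, we may assume $\Psi\le20N_0$. Write $\approx$ for equality up to $\mathcal O(\tau\sqrt N)$ in Frobenius norm. The terms carrying $\omega$ give $\Omega_i\approx\Omega_9$ for $i\le8$, and $[\Omega_9,W_i]\approx0$ for $i\le3$. By expansion, $\Omega_9$ is $\approx$ its group average.

The action on the projective line is doubly transitive. The average is therefore $A\otimes(I-Q)+A'\otimes Q$, where $Q$ projects on the constants and $A,A'$ are Hermitian contractions. Since $\|(A'-A)\otimes Q\|_F\le2\sqrt\nu$, we get $\Omega_9\approx A\otimes I$. Next, $\|[A\otimes I,W_3]\|_F^2\ge d\sum_{u\ne v}|A_{uv}|^2$. Hence $\Omega_9\approx\diag(\rho)\otimes I$ with $\rho_v=A_{vv}$, and~\eqref{eq:cut} yields~\eqref{eq:sound}.

\medskip
\textbf{Step 2: passing to one reflection.} Let $D=\diag(1,\dots,11)\otimes I_{N_0}$. Let $G$ be symmetric, with zero diagonal blocks and $G_{ij}=U_{ij}/(j-i)$ for $i<j$. For a Hermitian $\Omega$ of size $N$ with $\Omega^2=I$, put
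\[
\Phi(\Omega)=\|[D,\Omega-\beta G]\|_F^2=2\sum_{i<j}\|\Delta_{ij}\|_F^2,\qquad\Delta_{ij}=(j-i)\Omega_{ij}-\beta U_{ij}.
\]
We claim that
\begin{align}
\Phi(\Omega)&\ge\tfrac12\beta^2\big(\psi-\mathcal O(\tau N)-\mathcal O_\omega(\beta N)\big)&&\text{for every such }\Omega,\label{eq:low}\\
\Phi(\Omega)&\le\tfrac12\beta^2\big(\psi+\mathcal O_\omega(\beta N)\big)&&\text{for some real }\Omega\text{ of trace }0.\label{eq:up}
\end{align}

For~\eqref{eq:low} we may assume $\Phi(\Omega)\le10\beta^2N_0$. The off-diagonal block part $O$ of $\Omega$ then satisfies $\|O\|_F^2=\mathcal O_\omega(\beta^2N)$. Let $\Omega_i$ be the diagonal blocks, and put $\Xi=\Omega_iU_{ij}+U_{ij}\Omega_j$. From $\Omega^2=I$ we obtain $\|\Omega_9\|_F^2\ge N_0-\|O\|_F^2$ and
\[
\beta\,\Xi=-(j-i)(O^2)_{ij}-\Omega_i\Delta_{ij}-\Delta_{ij}\Omega_j .
\]
We take the inner product with $\Xi$, using $\|\Xi\|_{\rm op}\le2\omega$ and $\|(O^2)_{ij}\|_*\le\|O\|_F^2$:
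\[
\beta\|\Xi\|_F^2\le\mathcal O_\omega(\beta^2N)+2\|\Xi\|_F\|\Delta_{ij}\|_F\le\mathcal O_\omega(\beta^2N)+\frac\beta2\|\Xi\|_F^2+\frac2\beta\|\Delta_{ij}\|_F^2 .
\]
Summing over $i<j$ gives $\Phi\ge\frac12\beta^2\Psi-\mathcal O_\omega(\beta^3N)$, and~\eqref{eq:sound} gives~\eqref{eq:low}.

For~\eqref{eq:up}, let $\Omega^0$ be block diagonal, with the blocks of Step 1 for which $\Psi=\psi$. Put $K=[G,\Omega^0]/4$, which is real and skew-symmetric, and $\Omega=e^{\beta K}\Omega^0e^{-\beta K}$. In operator norm,
\[
\Omega-\beta G=\Omega^0-\tfrac\beta2(G+\Omega^0G\Omega^0)+\mathcal O_\omega(\beta^2).
\]
The block $(i,j)$ of $G+\Omega^0G\Omega^0$ is $\Omega_i(\Omega_iU_{ij}+U_{ij}\Omega_j)/(j-i)$, and~\eqref{eq:up} follows.

\medskip
\textbf{Step 3: the snapshots.} Take $k=N/2$ and
\[
\Theta=I_N,\qquad Y_0=I+\alpha^2\Big(\frac\beta4[D,[D,G]]-\frac12D^2\Big),\qquad Y_1=\alpha D .
\]
We append $N$ zero rows to each of these matrices, so that $n=m=2N$. Predictions in these rows can only add error, and we ignore them.

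Let $P',P$ be orthogonal projectors of rank $r$, and let $\zeta=\|P'-P\|_F$. We have $\|P'P\|_F^2=r-\zeta^2/2$ and $\|PDP\|_F^2=\tr(PD^2)-\frac12\|[D,P]\|_F^2$. Expanding in $\alpha$ gives
\[
\sum_{t=0}^1\|Y_t-P'Y_tP\|_F^2=c_0-r+\frac{\zeta^2}2+\frac{\alpha^2}8\Phi(2P-I)+\mathcal O_\omega\big(\alpha^2\zeta\sqrt N+\alpha^4N\big),
\]
where $c_0=\|Y\|^2-\alpha^2\beta^2\|[D,G]\|_F^2/8$.

The two predictions of a model of order $r\le N$ have a common column space and a common row space of dimension $r$. Its error is thus at least the above expression for some $P',P$. Minimizing over $\zeta$,
\[
J\ge c_0-r+\frac{\alpha^2}8\min_\Omega\Phi(\Omega)-\mathcal O_\omega(\alpha^4N).
\]
Conversely, take $\Omega$ from~\eqref{eq:up} and write $P=(I+\Omega)/2=VV^\tp$ with $V^\tp V=I_k$. For small $\alpha$ we have $Y_0\succ0$. The real model $R=VV^\tp Y_0V$, $S=(V^\tp Y_0V)^{-1}V^\tp Y_1V$, $L=V$ predicts $PY_tP$. Its error is $c_0-k+\alpha^2\Phi(\Omega)/8+\mathcal O_\omega(\alpha^4N)$. This bounds $J_k^\star$ from above. Since $n\ge N+k$, it also bounds~\eqref{eq:target}, by the remark following Theorem~\ref{th:main}.

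Suppose now that we are given a model as in Theorem~\ref{th:hard}, and compute its error $J$. The two bounds, with~\eqref{eq:low}, \eqref{eq:up} and $\|Y\|^2=\mathcal O_\omega(N)$, give
\[
\Big|\frac{16\,(J-c_0+k)}{\alpha^2\beta^2}-\psi\Big|\le N\Big(\mathcal O(\tau)+\mathcal O_\omega\Big(\beta+\frac{\alpha^2}{\beta^2}+\frac{c'}{\alpha^2\beta^2}\Big)\Big).
\]
Choose $\omega$ large, and then $\beta$, $\alpha$ and $c'$ small, in this order and independently of the graph. For all large $\nu$, the right-hand side is then below $8\varepsilon_0N_0$. This determines $\mathrm{mc}$ within $\varepsilon_0\nu$. \hfill$\square$

\end{document}
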